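\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Joint Access Point Selection and Power Allocation in Wideband
Rayleigh Fading: An Equilibrium within Three Bits of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an uplink network whose access points (APs) own disjoint sets of
channels, each user must pick one AP and spread its power over that
AP's channels. The resulting game has a pure Nash equilibrium, and
simulations suggest that equilibria are found quickly and are nearly
efficient. We ask when this can be guaranteed. We consider independent
Rayleigh fading with arbitrary path losses, in the limit of many
channels per AP.

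Although the worst equilibrium can lose half of the throughput, we give
an algorithm that reaches an exact equilibrium within $3$ bit/s/Hz of
the sum capacity of the best association. The gap is independent of the
network size and of the signal to noise ratios (SNRs). The algorithm
rounds one centrally solved linear program. The users then switch APs
selfishly, one at a time and in any order, and the powers return to
equilibrium after each switch. With $N$ users, $W$ equal bands, usable
links of SNR at least $0$ dB and near-far ratio $\kappa$, there are
$O(W^2N\kappa)$ switches. Both guarantees hold with high probability
once the number of channels per AP exceeds a polynomial in the network
size and the SNR range. A variant with network-directed switches has
step count polynomial in $\log\kappa$, with a very large constant.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm makes the
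gap arbitrarily small.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Related Work}
Hong, Garcia and Barrera \cite{hong11} studied a network in which each
cognitive user (CU) selects one AP and water-fills over its channels.
They called a pure Nash equilibrium (NE) of this game a \emph{joint
equilibrium profile} (JEP). They proved that a JEP exists and that
their JASPA algorithm converges to one with probability one; see also
\cite{hong13}, and \cite{perlaza} for the selection of single channels.
Their convergence argument gives no polynomial bound, and the quality
of the limit is assessed by simulation. Under Rayleigh fading, the
simulated throughput is close to the optimum found by exhaustive
search. It is even close to that of the \emph{K-connectivity} network,
in which a CU may use all APs at once. This raises the question of
whether an operating point that is both stable and nearly optimal can
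be found efficiently, for every placement of the CUs and APs.

There are two difficulties. The first is stability. Exact equilibria of
potential games are PLS-hard to compute in general \cite{fpt}, so one
usually settles for approximate equilibria \cite{cfgs,gianna}. The
second is throughput. Arguments based on submodularity give
multiplicative guarantees such as $1/2$ or $1-1/e$
\cite{vetta,theku,vondrak}. These allow a loss that grows without bound
with the SNR.

The closest additive guarantees come from fair division. With one
channel per AP, maximizing the sum capacity amounts to maximizing the
Nash social welfare for additive valuations. A constant factor for that
problem \cite{cole,fengli} is a constant gap for capacity. With many
fading channels this reduction fails. Because of multiuser diversity,
$n$ equal CUs yield an effective SNR of order $n\log n$, so the
corresponding valuation is neither additive nor submodular. We know of
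no earlier constant gap guarantee for this network, with or without the
equilibrium requirement.

\subsection{Contributions and Organization of This Work}
Our main result, Theorem \ref{thMain}, concerns the wideband limit of
independent Rayleigh fading with arbitrary path losses. It gives an
algorithm that reaches an exact JEP within $3$ bit/s/Hz of the optimum.
The number of handoffs is polynomial in the network size, the near-far
ratio, and the reciprocals of the smallest band and the smallest SNR.
As in JASPA, the power equilibrium for a fixed association is treated
as an exact subroutine.

The proof has two main ingredients. First, when a CU leaves an AP, the
remaining CUs reclaim its channels. This raises the throughput by a
definite amount, however little the departing CU gains. Second, the
capacity of an AP agrees, up to a constant, with an integral of
truncated linear functions of its set of CUs. Such an integral can be
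relaxed and rounded with constant loss.

We use several ideas of others. The power equilibrium at one AP is
known \cite{knopp,tse,lai}. The rounding is that of Shmoys and Tardos
\cite{st}, which Feng and Li \cite{fengli} applied to Nash welfare. Our
capacity lower bound uses the scheduler of Park et al.\ \cite{park}.
The two-threshold phases in Section \ref{subLog} are adapted from
Caragiannis et al.\ \cite{cfgs}.

Section \ref{secModel} gives the model, and Section \ref{secJEP}
studies the JEP and selfish handoffs. Section \ref{secAlg} proves the
main result. Section \ref{secExt} treats finitely many channels, large
near-far ratios and K-connectivity. Section \ref{secLimits} gives
hardness results, and Section \ref{secEnd} concludes.

\section{Problem Statement and System Model}\label{secModel}
\subsection{Considered Network and Some Assumptions}
There are $N$ CUs and $W$ APs. We assume the following.\\
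{\bf A-1)} The APs use disjoint bands with white noise. AP $w$ owns a
fraction $\beta_w>0$ of the channels, and $\sum_w\beta_w=1$.\\
{\bf A-2)} Each CU has a power budget and connects to one AP. The APs
treat interference as noise.\\
{\bf A-3)} On each channel, the power gain from CU $i$ to AP $w$ is the
mean gain of that link times a unit exponential variable $X_{i,w}$.
These variables are independent across links and channels. The mean
gains are arbitrary.\\
{\bf A-4)} The network is \emph{wideband}: averages over the channels
of an AP are replaced by expectations over the fading.

Assumption A-3) is the fading model of the simulations in
\cite{hong11}. Assumption A-4) is the ergodic model of \cite{lai}; it
is relaxed in Section \ref{subFinite}.

\subsection{System Model and A Non-Cooperative Game Formulation}
Let $\gamma_{i,w}$ be the mean SNR of CU $i$ when it spreads its budget
evenly over the band of AP $w$. A link with $\gamma_{i,w}=0$ may not be
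used, and every CU has a usable link. Let $\gamma_-$ and $\gamma_+$ be
the smallest and largest positive SNRs, and put
\[
\kappa=\gamma_+/\gamma_-,\quad g=\min\{\gamma_-,1/e\},\quad
\beta_-=\min_w\beta_w .
\]
Logarithms are natural, and rates are in nats per unit of total
bandwidth. We drop the index $w$ when one AP is considered. The letter
$X$ denotes a unit exponential variable; recall that $\E\log X>-1$.

An association profile $\ba$ partitions the CUs into sets $S_w$. A
power policy of CU $i\in S_w$ specifies its received power $z_i\ge0$,
relative to the noise, as a function of the fading at AP $w$. The
budget constraint is $\E[z_i/X_i]\le\gamma_i$. With
$Z=\sum_{j\in S_w}z_j$, the rate of CU $i$ is
\[
R_i=\beta_w\,\E\log\Big(1+\frac{z_i}{1+Z-z_i}\Big).
\]
A profile is a JEP if no CU can increase its rate by changing its AP,
its policy, or both, while the other policies stay fixed. The
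\emph{throughput} is $\sum_iR_i$.

The sum capacity of AP $w$ per unit bandwidth is
$C_w(S)=\max\E\log(1+Z)$, maximized over the policies of the CUs in
$S$. Put
\[
\bar P(\ba)=\sum_w\beta_wC_w(S_w),\qquad T^*=\max_{\ba}\bar P(\ba).
\]
Up to normalization, $\bar P$ is the system equilibrium potential of
\cite{hong11}. The benchmark $T^*$ allows the best association, the
best powers and optimal multiuser decoding.

\section{Properties of the JEP}\label{secJEP}
We begin with one AP and a nonempty set $S$ of CUs. Let
$\phi(y)=\log y-1+1/y$ for $y\ge1$, and $\phi(y)=0$ otherwise. For a
vector of \emph{levels} $\mu_i>0$, define
\[
Y=\max_{i\in S}\mu_iX_i,\quad E_i=\{\mu_iX_i=Y\},\quad\pi_i=\Pr(E_i).
\]
We say that $i$ \emph{wins} on $E_i$. The first lemma is known
\cite{knopp,tse,lai}; we include the proof for later use.

\begin{lemma}\label{lemPower}
We have
\begin{equation}\label{eqDual}
C(S)=\min_{\mu}\Big\{\sum_{i\in S}\gamma_i/\mu_i+\E\phi(Y)\Big\}.
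\end{equation}
The minimizer is the unique solution of
\begin{equation}\label{eqShare}
b_i\triangleq\gamma_i/\mu_i=\E[(1-1/Y)^+;E_i],\quad i\in S.
\end{equation}
The power game has the unique NE $z_i=(Y-1)^+\mathbf{1}_{E_i}$. Its
rates per unit bandwidth, $r_i=\E[\log^+Y;E_i]$, sum to $C(S)$.
\end{lemma}
\begin{IEEEproof}
The function $\phi(e^t)$ has derivative $(1-e^{-t})^+$. Hence the
objective in \eqref{eqDual} is strictly convex and coercive in
$\log\mu$, and \eqref{eqShare} is its stationarity condition.

The best reply of a CU is water-filling,
$z_i=(\mu_iX_i-1-\sum_{j\ne i}z_j)^+$, at a level that exhausts its
budget. All CUs have policies of this form exactly when
$1+Z=\max\{1,Y\}$ and only winners transmit. Ties have probability
zero, so the budget equations are \eqref{eqShare}.

Finally, all policies and all levels satisfy
\begin{equation}\label{eqWeak}
\log(1+Z)-\sum_i\frac{z_i}{\mu_iX_i}\le\log(1+Z)-\frac ZY\le\phi(Y).
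\end{equation}
Taking expectations bounds $C(S)$ by the objective in \eqref{eqDual},
and the NE attains equality.
\end{IEEEproof}

Thus the throughput at power equilibrium equals $\bar P(\ba)$. We call
$b_i=b_i(S)\le\pi_i$ the \emph{share} of CU $i$. Deleting $i$ from
\eqref{eqDual} gives
\begin{equation}\label{eqMarg}
C(S)\ge C(S\setminus i)+b_i(S).
\end{equation}
If $\gamma$ is the largest SNR in $S$, then constant power and the
choice $\mu_i=|S|\gamma$ give, respectively,
\begin{equation}\label{eqCrude}
\log\gamma-1\le C(S)\le1+\log(1+|S|^2\gamma).
\end{equation}

\begin{lemma}\label{lemLevels}
The equilibrium levels have the following properties.\\
(a) Let $S\subseteq S'$, and let primes refer to $S'$. Then
$\mu_j'\ge\mu_j$ for $j\in S$, and
$\sum_{j\in S}(b_j-b_j')\le\sum_{i\in S'\setminus S}b_i'$.\\
(b) If $\mu_i\le\mu_j$, then $\pi_i\le\pi_j$ and $b_i\le b_j$.\\
(c) $\Pr(E_i,Y>y)\ge\pi_ie^{-y/\mu_i}$ for $y\ge0$. Hence
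$r_i\ge\pi_i(\log\mu_i-1)$, and $b_i\ge\pi_i/2$ if $\mu_i\ge16$.\\
(d) $e^{-1/\mu_i}\ge g$ and $b_i\ge g^2/(2N\kappa)$. A CU that is alone
has $b_i\ge g^2/2$.
\end{lemma}
\begin{IEEEproof}
(a) Suppose $I=\{j\in S:\mu_j'<\mu_j\}$ is nonempty. Then
$\sum_Ib_j'>\sum_Ib_j$. But whenever a CU of $I$ wins in $S'$, a CU of
$I$ wins in $S$ and $Y\ge Y'$. This contradicts \eqref{eqShare}. Hence
$Y'\ge Y$ always, so the total share $\E(1-1/Y)^+$ does not decrease.
This is the second claim.

(b) The density of $Y$ on $E_i$ is
$\Pr(Y\le y)/(\mu_i(e^{y/\mu_i}-1))$, and $\mu(e^{y/\mu}-1)$ decreases
in $\mu$.

(c) Translating a set of fading vectors by $v\ge0$ multiplies its
probability by $\exp(-\sum_jv_j)$. Translate $E_i$ by $y/\mu_i$ in
coordinate $i$ to get the first claim. It implies
$r_i\ge\pi_i\E\log^+(\mu_iX)$. With $y=4$ it gives
$b_i\ge\frac34e^{-4/\mu_i}\pi_i$.

(d) By \eqref{eqShare}, $\gamma_i\le\mu_ie^{-1/\mu_i}$. So
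$e^{-1/\mu_i}\ge\gamma_-$ if $\mu_i\le1$, and $e^{-1/\mu_i}\ge1/e$
otherwise. Therefore $\sum_jb_j\ge\frac12\Pr(Y\ge2)\ge g^2/2$. Also
$b_j\le\kappa b_i$ for every $j$: use (b) if $\mu_j\le\mu_i$, and
$b_j=\gamma_j/\mu_j$ otherwise.
\end{IEEEproof}

The next lemma shows that the rate of a CU exceeds the capacity that is
lost when it leaves.

\begin{lemma}\label{lemLeave}
If $|S|\ge2$ and $i\in S$, then
\[
C(S\setminus i)\ge C(S)-r_i+\pi_i\,g^6/6 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mu^-$, $b^-$ and $Y^-$ refer to the equilibrium of
$S\setminus i$. Apply \eqref{eqWeak}, with the levels $\mu^-$, to the
policies that the CUs $j\ne i$ use in the equilibrium of $S$. Its left
side vanishes on $E_i$, where these CUs are silent. Taking expectations
gives
\[
C(S)-r_i\le C(S\setminus i)-\E[\phi(Y^-);E_i].
\]

Fix $j\ne i$ and put $L=\log(1/g)$. By Lemma \ref{lemLevels}(d), every
level is at least $1/L$. We claim that $\mu_j/(\mu_i\mu_j^-)\le2L$.
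This is immediate if $\mu_j\le\mu_i$. Otherwise Lemma
\ref{lemLevels}(a),(b) give $b_j^-\le b_j+b_i\le2b_j$. Thus
$\mu_j\le2\mu_j^-$, and the claim follows.

Now translate $E_i$ by $2/\mu_j^-$ in coordinate $j$ and by
$2\mu_j/(\mu_i\mu_j^-)$ in coordinate $i$. This raises $\mu_iX_i$ and
$\mu_jX_j$ by the same amount. On the translate, $i$ still wins and
$Y^-\ge2$. The translate has probability at least
$e^{-6L}\pi_i=g^6\pi_i$, and $\phi(2)>1/6$.
\end{IEEEproof}

In a \emph{selfish handoff}, one CU moves to an AP where its best rate
against the current powers strictly exceeds its current rate. The
powers then return to equilibrium. A power equilibrium is a JEP exactly
when no selfish handoff is available.

\begin{theorem}\label{thSelfish}
Every selfish handoff strictly increases $\bar P$. Every sequence of
selfish handoffs starting from $\ba$ has length at most
\[
\frac{12(2W+1)N\kappa}{g^8\beta_-}\big(T^*-\bar P(\ba)\big)+W^2 .
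\]
\end{theorem}
\begin{IEEEproof}
The term of $\bar P$ belonging to the new AP rises by at least the rate
that the mover $i$ anticipated, which exceeds $R_i$. The term of the
old AP falls by $R_i$ if $i$ was alone. Otherwise, by Lemmas
\ref{lemLeave} and \ref{lemLevels}(d), it falls by at most
$R_i-\Delta$, where $\Delta=\beta_-g^8/(12N\kappa)$. So the number $n$
of handoffs by CUs that are not alone is at most
$(T^*-\bar P(\ba))/\Delta$.

Call a maximal period during which a given CU is alone a \emph{spell}.
Within a spell, each handoff of that CU either ends the spell or leads
to an empty AP with a strictly higher single-user rate. A spell thus
accounts for at most $W$ handoffs. There are at most $W$ spells
initially. A handoff by a lone CU starts no spell, and any other
handoff starts at most two. The total length is at most $n+W(W+2n)$.
\end{IEEEproof}

Selfish handoffs therefore find a JEP, but it may be a poor one. The
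lower bound below is the argument of Vetta \cite{vetta}.

\begin{proposition}\label{propHalf}
Every JEP has throughput $T\ge T^*/2$. The factor $1/2$ cannot be
improved, even for $N=W=2$.
\end{proposition}
\begin{IEEEproof}
At each AP, let $Z$ be the received power in the JEP and let $z_i^*$ be
the policies in an optimal configuration. Then
\[
\log\Big(1+\sum_iz_i^*\Big)\le\log(1+Z)+
\sum_i\log\Big(1+\frac{z_i^*}{1+Z}\Big).
\]
Take expectations and sum with weights $\beta_w$. The term of CU $i$ is
at most the rate of a deviation, hence at most $R_i$. So $T^*\le2T$.

Next take equal bands, $\gamma_{1,1}=\gamma_{2,2}=G$ and
$\gamma_{1,2}=\gamma_{2,1}=G^{2-\epsilon}$ with $0<\epsilon<1$. Connect
CU $i$ to AP $i$. By \eqref{eqCrude}, each rate is
$\frac12\log G+O(1)$. A deviation yields at most the capacity that it
adds, which is $\frac{1-\epsilon}2\log G+O(1)$. For large $G$ this is a
JEP with $T=\log G+O(1)$, whereas $T^*\ge(2-\epsilon)\log G-1$.
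\end{IEEEproof}

\section{The R-JASPA Algorithm and Its Convergence}\label{secAlg}
Since selfish handoffs never reduce the throughput, it remains to find
a good starting association.

\subsection{A Fractional Association Problem}
For $0<s\le1$ define
\[
\ell(s)=1+\log\frac1s,\qquad F(\gamma,s)=s\log\frac{\gamma\ell(s)}s,
\]
and let $F(\gamma,0)=0$. We will see that $F$ approximates the rate of
a CU that holds a fraction $s$ of a band. We have
$\partial_sF=\log\gamma+\omega(s)$, where
$\omega=\log(\ell/s)-1-1/\ell$, and
\[
-s\,\omega'(s)=\theta(s)\triangleq1+1/\ell(s)+1/\ell(s)^2 .
\]
Thus $\omega$ decreases from $\infty$ to $-2$, and $\theta$ is
increasing.

Let the \emph{demand} $\sigma(\gamma,t)$ at price $t$ be the length of
$\{s\in(0,1]:\log\gamma+\omega(s)>t\}$, with $\sigma(0,t)=0$. It is
nondecreasing in $\gamma$, and continuous and nonincreasing in $t$. For
weights $x_i\in[0,1]$ on the CUs at one AP, define the concave function
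\begin{equation}\label{eqV}
V(x)=\int_0^\infty\min\Big\{1,\sum_ix_i\sigma(\gamma_i,t)\Big\}\,dt .
\end{equation}
We write $V(S)$ when $x$ is the indicator of $S$. Equivalently,
\begin{equation}\label{eqV2}
V(x)=\max_{s\in[0,1]^N}\Big\{\sum_ix_iF(\gamma_i,s_i):
\sum_ix_is_i\le1\Big\}.
\end{equation}
Indeed, $F(\gamma,s)\le\int_0^\infty\min\{s,\sigma(\gamma,t)\}dt$, with
equality if $s\le\sigma(\gamma,0)$. So the maximum is at most $V(x)$.
Equality holds for $s_i=\sigma(\gamma_i,t_0)$, where $t_0$ is the least
$t\ge0$ with $\sum_ix_i\sigma(\gamma_i,t)\le1$.

\begin{lemma}\label{lemApprox}
For every $S$, $\;V(S)-0.78\le C(S)\le V(S)+1/e$.
\end{lemma}
\begin{IEEEproof}
For the upper bound, take any policies and put $q_i=z_i/\max\{e,Z\}$
and $s_i=\E q_i$, so that $\sum_is_i\le1$. The sum
$\sum_iq_i\log(z_i/q_i)$ equals $\log Z$ if $Z\ge e$, and $Z/e$
otherwise. In both cases it is at least $\log(1+Z)-1/e$. Since
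$0\le q_i\le1$,
\[
\E[q_iX_i]\le s_i\log\tfrac1{s_i}+\E\big(X-\log\tfrac1{s_i}\big)^+
=s_i\ell(s_i).
\]
Apply Jensen's inequality, under the probability weight $q_i/s_i$,
separately to $\log X_i$ and to $\log(z_i/(q_iX_i))$. This gives
\begin{equation}\label{eqUpper}
\E\log(1+Z)\le\frac1e+\sum_iF\big(\E[z_i/X_i],s_i\big),
\end{equation}
and the upper bound follows from \eqref{eqV2}.

For the lower bound, take optimal $s_i$ in \eqref{eqV2} and ignore CUs
with $s_i=0$. If $\sum_is_i<1$, add a silent dummy CU with independent
fading to make the sum one. By concavity, this extra randomness can be
averaged out without loss.

The map $\lambda(x)=-\log(1-e^{-x})$ is an involution that preserves
the unit exponential law. Give each channel to the CU minimizing
$\lambda(X_i)/s_i$, as in \cite{park}. These are independent
exponential variables with rates $s_i$. So CU $i$ is chosen with
probability $s_i$, and given this event $X_i$ has the law of
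$\lambda(s_iX)$. The chosen CU uses $z_i=\gamma_iX_i/s_i$, which meets
its budget.

The function $\log\lambda(x)=\log\sum_{n\ge1}e^{-nx}/n$ is convex, so
$\E\log\lambda(sX)\ge\log\lambda(s)$. Moreover,
\[
\lambda(s)=\lambda(1)+\int_s^1\!\frac{dx}{e^x-1}
\ge\lambda(1)+\frac{\log(1/s)}{e-1}\ge\lambda(1)\ell(s),
\]
because $\lambda(1)=0.4586\ldots<1/(e-1)$. Hence
$C(S)\ge V(S)+\log\lambda(1)$, and $\log\lambda(1)>-0.78$.
\end{IEEEproof}

A \emph{fractional association} is a matrix $x_{i,w}\ge0$, supported on
usable links, with $\sum_wx_{i,w}=1$ for each $i$. Let
\begin{equation}\label{eqU}
U=\max_x\sum_w\beta_wV_w(x_{\cdot,w}).
\end{equation}
Lemma \ref{lemApprox} gives $T^*\le U+1/e$.

We round $x$ as in \cite{st}. At each AP, list the CUs by decreasing
SNR, and lay intervals of lengths $x_{i,w}$ end to end on $[0,\infty)$.
Cut the line into unit \emph{slots}. The overlaps form a fractional
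matching between CUs and slots that saturates every CU and every full
slot. In polynomial time it can be written as a convex combination of
matchings, each of which covers every CU and every full slot. Drawing
one of them gives a random association with $\Pr(i\in S_w)=x_{i,w}$.

\begin{lemma}\label{lemRound}
At every AP, $\;\E V(S)\ge V(x)-(2\log2-\frac12)$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma^{(n)}$ be the smallest SNR in slot $n$, taken to be $0$ if
the slot is not full. Put
\[
m(t)=\sum_n\sigma(\gamma^{(n)},t),\qquad
d(t)=\sum_{i\in S}\sigma(\gamma_i,t).
\]
Every full slot is matched, so $d\ge m$. The CU in slot $n+1$ has SNR
at most $\gamma^{(n)}$, and the CU in slot $1$ has demand at most one.
So $d\le m+1$. Also $\E d=\sum_ix_i\sigma(\gamma_i,t)$.

If $m(t)\ge1$, the integrand of \eqref{eqV} loses nothing. Otherwise,
concavity on $[m,m+1]$ gives $\min\{1,d\}\ge m+(1-m)(d-m)$. With
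$y=\E d-m$, the expected loss is at most
\[
\min\{1-m,y\}-(1-m)y\le m(1-m).
\]
Where $0<m<1$, each nonzero term $\sigma$ of $m$ satisfies
$-\partial_t\sigma=\sigma/\theta(\sigma)\ge\sigma/\theta(m)$. Hence
$-m'\ge m/\theta(m)$, and the total loss is at most
\begin{align*}
\int_0^1\theta(m)(1-m)\,dm&=\frac12+\int_0^1\frac{m\,dm}{\ell(m)}\\
&\le\frac12+\int_0^1\frac{m\,dm}{2-m}=2\log2-\frac12 .
\end{align*}
Here we integrated by parts, using $(m/\ell(m))'=\theta(m)-1$.
\end{IEEEproof}

\subsection{The Rounded JASPA Algorithm}
The Rounded JASPA (R-JASPA) algorithm is as follows.

1) {\bf Fractional Association}: Solve \eqref{eqU} approximately, as a
linear program.

2) {\bf Rounding}: Decompose the solution into matchings. Let $\ba^0$
be the one with the best value of the approximated objective, and let
$t=0$.

3) {\bf Power Allocation}: Compute the power equilibrium for $\ba^t$.

4) {\bf Selfish Handoff}: If no selfish handoff is available, stop.
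Otherwise perform any one to obtain $\ba^{t+1}$, increase $t$, and go
to Step 3).

\begin{remark}
Steps 1) and 2) are centralized, but they are run once and use only the
mean SNRs and the bandwidths. Steps 3) and 4) use the same local
information as JASPA. Unlike in JASPA, only one CU moves at a time.
\end{remark}

\subsection{Convergence and Throughput of R-JASPA}
\begin{theorem}\label{thMain}
Assume A-1)--A-4). For rational data, Steps 1) and 2) take polynomial
time. For any choices in Step 4), R-JASPA stops after
$O(WN\kappa/(g^8\beta_-))$ handoffs. It stops at a JEP with throughput
\[
T\ge\max\{T^*-3\log2,\ T^*/2\}.
\]
The loss is thus at most $3$ bit/s/Hz. For equal bands and
$\gamma_-\ge1$, there are $O(W^2N\kappa)$ handoffs.
\end{theorem}
\begin{IEEEproof}
Since $\omega(s)\le2\log(1/s)$, we have
$\sigma(\gamma,t)\le\sqrt\gamma\,e^{-t/2}$. So \eqref{eqV} can be
truncated at $t=O(\log(2+N\gamma_+))$ with error at most $0.001$. The
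integrand is monotone and lies in $[0,1]$, so a Riemann sum of mesh
$0.001$ adds an error of at most $0.001$. After rounding the demands to
rationals, we obtain a sum of truncated linear functions that is
uniformly within $0.005$ of $V_w$. With these functions, \eqref{eqU} is
a linear program of polynomial size.

The approximation costs at most $0.01$ in each of Steps 1) and 2). As
$2\log2-\frac12<0.887$, Lemmas \ref{lemApprox} and \ref{lemRound} give
\begin{equation}\label{eqStart}
\bar P(\ba^0)\ge U-1.69\ge T^*-2.06 .
\end{equation}
Note that $3\log2>2.079$. The remaining claims follow from Theorem
\ref{thSelfish} and Proposition \ref{propHalf}.
\end{IEEEproof}

\section{Extensions to the R-JASPA Algorithm}\label{secExt}
\subsection{Finitely Many Channels}\label{subFinite}
We now drop A-4) and consider the finite game of \cite{hong11}. A hat
marks a quantity defined by averaging over the realized channels. In
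particular, $\hat T^*$ is optimized with full knowledge of the gains.
Steps 1) and 2) are unchanged, and Steps 3) and 4) are run in the
finite game.

\begin{theorem}\label{thFinite}
Assume A-1)--A-3), and let $0<\delta<1$. There is a $K_0$, polynomial
in $N$, $\gamma_+$, $1/g$ and $\log(W/\delta)$, such that the following
holds with probability at least $1-\delta$ if every AP has at least
$K_0$ channels. Every run of R-JASPA stops after
$O(WN\kappa/(g^8\beta_-))$ handoffs, at a JEP with throughput at least
$\hat T^*-3\log2$.
\end{theorem}
\begin{IEEEproof}
Let $0<\zeta\le1/(4N)$. Orthants in $\mathbb{R}^N$ have VC dimension
$N$. So, by the Vapnik--Chervonenkis and Chernoff inequalities
\cite{blm}, a number of channels polynomial in $N$, $1/\zeta$ and
$\log(W/\delta)$ ensures the following with probability $1-\delta$. At
each AP and for each $i$, the average of $X_i$ is at most $2$, and
every upper orthant of $(X_i,(X_i/X_j)_{j\ne i})$ has frequency within
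$\zeta$ of its probability. We work on this event.

Take any set $S$ at an AP and any power equilibrium. It attains
$\hat C(S)$ \cite[Lemma 1]{hong11}. As before, water-filling gives
levels $\mu$ such that $1+Z=\max\{1,Y\}$ and only winners transmit.
Ties may now occur. The power and rate of CU $i$ lie between the values
obtained by giving it none, or all, of its tied channels.

The events that $Y>y$ and $i$ wins, strictly or weakly, are orthants as
above. Integrate their frequencies over $y\ge1$ against $dy/y^2$. This
gives $|\gamma_i/\mu_i-b_i(\mu)|\le\zeta$, where $b_i(\mu)$ is the
expectation in \eqref{eqShare}. By Lemma \ref{lemPower}, $\mu$ is the
wideband equilibrium for the SNRs $\tilde\gamma_i=\mu_ib_i(\mu)$.

If the largest level is at least $16$, Lemma \ref{lemLevels}(b),(c)
show that its CU has $b_i(\mu)\ge1/(2N)$. Hence all levels are at most
$A=16+4N\gamma_+$, and $|\tilde\gamma_i-\gamma_i|\le A\zeta$.

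Next integrate against $dy/y$. The range $y>1/\zeta$ contributes at
most $\zeta$ times the average of $Y$. With tildes referring to the
SNRs $\tilde\gamma$, we obtain
\[
|\hat r_i-\tilde r_i|\le\zeta',\qquad
|\hat C(S)-\tilde C(S)|\le N\zeta',
\]
where $\zeta'=\zeta\log(1/\zeta)+2AN\zeta$. Scaling the policies shows
that $|\tilde C-C|\le\max_i|\log(\tilde\gamma_i/\gamma_i)|$ on every
subset of $S$.

Suppose $A\zeta\le\gamma_-/2$. Then $\hat C(S)$ and $\sum_i\hat r_i$
are within $\epsilon=O(N\zeta'+A\zeta/\gamma_-)$ of $C(S)$, for all
$S$. For $|S|\ge2$, Lemmas \ref{lemLeave} and \ref{lemLevels}(d),
applied to $\tilde\gamma$, give
\[
\hat C(S\setminus i)-\hat C(S)+\hat r_i
\ge\frac{(g/2)^8}{48N\kappa}-O(\epsilon).
\]
Choose $\zeta$ inverse polynomial, so that the error term is at most
half of the first term and $4\epsilon\le0.019$. By \eqref{eqStart}, the
finite potential of $\ba^0$ is at least $\hat T^*-2.06-2\epsilon$. The
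proof of Theorem \ref{thSelfish} now applies with a different constant.
The final throughput is at least $\hat T^*-2.06-4\epsilon$.
\end{IEEEproof}

\subsection{Large Near-Far Ratios}\label{subLog}
We return to the wideband model. The factor $\kappa$ above comes from
CUs with very small shares. We remove it by letting the network move
such CUs. We first bound their effect on an AP.

\begin{lemma}\label{lemTail}
Let $S\subsetneq S'$ and $B=\sum_{i\in S'\setminus S}b_i'\le g/16$.
Then $S\ne\emptyset$, and
\begin{equation}\label{eqTail}
\Pr(Y'\ge DY)\le8B/\sqrt D\quad\text{for all }D>2.
\end{equation}
Consequently, if $A\cap S=\emptyset$ and $b_i(S\cup i)\le g/16$ for all
$i\in A$, then
\begin{equation}\label{eqSmall}
C(S\cup A)\le C(S)+14\sum_{i\in A}b_i(S\cup i).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $H$ consist of $S'\setminus S$ and the CUs $j\in S$ with
$\mu_j'>2\mu_j$. The latter have $b_j'\le b_j-b_j'$, so their new
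shares sum to at most $B$ by Lemma \ref{lemLevels}(a). Every CU in $H$
thus has $\mu_j'\ge\gamma_-/B\ge16$. By Lemma \ref{lemLevels}(c), a CU
of $H$ wins with probability at most $4B\le1/4$. In particular,
$S'\setminus H\ne\emptyset$. Put
\[
f(t)=\Pr\Big(\max_{j\in H}\mu_j'X_j>
e^t\max_{j\in S'\setminus H}\mu_j'X_j\Big).
\]

Given all variables except $X_k$, this event has the form $X_k>\xi_k$
if $k\in H$, and $X_k<\xi_k$ otherwise. Here $\xi_k\ge0$ is
proportional to $1/\mu_k'$. The derivative of $f$ in $\log\mu_k'$ is
therefore $\pm\E[\xi_ke^{-\xi_k}]$. The absolute values of these
derivatives sum to $-f'(t)$ over $H$, and also over $S'\setminus H$.
The Efron--Stein inequality \cite{blm} bounds a variance by the sum of
the expected conditional variances, so
\[
f(1-f)\le\sum_k\E\big[e^{-\xi_k}(1-e^{-\xi_k})\big]\le-2f' .
\]
Hence $f(t)\le e^{-t/2}f(0)/(1-f(0))\le\frac{16}3Be^{-t/2}$ for
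$t\ge0$. Since $2Y\ge\max_{S'\setminus H}\mu_j'X_j$, taking
$t=\log(D/2)$ proves \eqref{eqTail}.

For \eqref{eqSmall}, use \eqref{eqDual}. Keep the levels of $S$, and
give each $i\in A$ half of its level $\mu_i'$ in $S\cup i$. As
$\phi(e^t)$ is $1$-Lipschitz, CU $i$ adds at most
\[
2b_i'+\E\log^+\frac{\mu_i'X_i}{2Y}
\le2b_i'+\int_2^\infty\frac{8b_i'\,dD}{D^{3/2}}\le14b_i' .
\]
\end{IEEEproof}

For a given association, let $u_i(w)=\beta_wb_i(S_w\cup i)$ on usable
links. Let $u_i$ be its value at the current AP of $i$, and let
$v_i=\max_wu_i(w)$. A \emph{directed move} sends $i$ to an AP attaining
$v_i$; its \emph{size} is $v_i$. Set
\[
M=10^{13},\qquad
\tau_j=\frac{g^2\beta_-e^{-30M}}{NW}\,(4MN)^{-j}.
\]
A \emph{sweep} starts with all CUs unfrozen, and runs phases
$j=0,1,\ldots$ until all are frozen. In phase $j$, directed moves are
made as long as some unfrozen CU has $u_i\le\tau_0$,
$v_i\ge\tau_{j+1}$ and
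\[
v_i\ge\begin{cases}28u_i&\text{if }u_i\le\tau_j,\\
Mu_i&\text{if }u_i>\tau_j.\end{cases}
\]
Then all CUs with $u_i>\tau_j$ are frozen.

\begin{theorem}\label{thLog}
Assume A-1)--A-4), and run a sweep before each execution of Step 4).
Then R-JASPA stops at a JEP with the throughput guaranteed in Theorem
\ref{thMain}. The numbers of moves and of single-AP power equilibria
computed are polynomial in $N$, $W$, $1/\beta_-$, $1/g$ and
$\log(2+\gamma_+)$.
\end{theorem}
\begin{IEEEproof}
We use two facts about a move of size $v$ in a sweep. By Lemma
\ref{lemLevels}(a), it changes each $u_i(w)$ by at most $v$. By
\eqref{eqMarg} and \eqref{eqSmall}, it raises $\bar P$ by at least
$v-14v/28=v/2$. So $\bar P$ never decreases, and phase $0$ has at most
$2T^*/\tau_1$ moves.

\emph{Step 1: the moves of phase $j\ge1$ have total size
$Q\le MN\tau_j$.} Let stars mark values at the start of the phase, and
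let $I$ be the set of CUs that move. They were left unfrozen by phase
$j-1$, so $u_i^*\le\tau_{j-1}$ and $v_i^*\le28u_i^*+\tau_j$. Apply
\eqref{eqSmall} to the union of the initial and final sets at each AP.
It shows that $\bar P$ rises by at most $14\sum_Iv_i^*$. Hence
\begin{equation}\label{eqQ}
Q\le784\sum_{i\in I}u_i^*+28N\tau_j .
\end{equation}
In particular, $Q\le g\beta_-/16$.

Let $S_w'$ consist of $S_w^*$ and all CUs that enter AP $w$ during the
phase. A newcomer's share in $S_w'$ is at most its share on entry. So
the total shares $B_w$ of the newcomers satisfy
$\sum_w\beta_wB_w\le Q$.

Put $D=10^9$, and call $i\in S_w^*$ \emph{squeezed} if
$\mu_i'\ge D\mu_i^*$. When a squeezed CU wins in $S_w^*$, we have
$Y'\ge DY^*$. By \eqref{eqTail}, the values $u_i^*$ of the squeezed CUs
sum to at most $8Q/\sqrt D$. Any other CU of $I$ has $u_i\ge u_i^*/D$
just before its first move, by Lemma \ref{lemLevels}(a). At that time
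$u_i\le\tau_j$ or $u_i\le v_i/M$. Therefore
\[
\sum_{i\in I}u_i^*\le8Q/\sqrt D+D(N\tau_j+Q/M).
\]
Substituting in \eqref{eqQ} gives $Q\le Q/2+785DN\tau_j$, which proves
the claim.

Phase $j\ge1$ thus has at most $4M^2N^2$ moves. By Lemma
\ref{lemLevels}(d), all CUs are frozen after $O(\log(2\kappa))$ phases.

\emph{Step 2: after a sweep, no CU with $u_i\le\tau_0/2$ has a selfish
handoff.} When a CU is frozen in phase $j$, it has $u_i>\tau_j$, and
either $u_i>\tau_0$ or $v_i<Mu_i$. By Step 1, all later moves have
total size at most $\tau_j/2$. So at the end of the sweep, either
$u_i>\tau_0/2$ or $v_i\le(2M+1)u_i$.

Suppose $u_i\le\tau_0/2$. A deviation yields at most the capacity that
it adds. By \eqref{eqSmall}, this is at most $14v_i\le(28M+14)u_i$. On
the other hand, $\mu_i=\gamma_i/b_i\ge e^{30M}$, so Lemma
\ref{lemLevels}(c) gives $R_i\ge(30M-1)u_i$. This proves the claim.

\emph{Step 3: counting.} Call a sweep together with the following
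handoff a \emph{round}. A round is \emph{idle} if it raises $\bar P$ by
less than $\rho=g^6\tau_0/12$. At most $T^*/\rho$ rounds are not idle.

By Step 2 and Lemma \ref{lemLeave}, the handoff of an idle round is
made by a lone CU. The sweep of an idle round has total size at most
$\tau_0$. A lone CU has $u_i\ge g^2\beta_-/2>(NW+1)\tau_0$, so this
sweep fills no empty AP. In a run of idle rounds the number of empty
APs therefore never decreases. Hence at most $W$ handoffs in the run go
to occupied APs.

Suppose that in $NW$ consecutive idle rounds all handoffs go to empty
APs. A CU that has made one of them keeps $u_i>\tau_0$ for the rest of
these rounds, so no sweep moves it. Each of its handoffs raises its
single-user rate, so it makes at most $W-1$ of them. This is a
contradiction. Runs of idle rounds thus have length $O(NW^2)$.

Finally, $T^*$ is bounded by \eqref{eqCrude}, and each search for a
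move needs at most $NW$ single-AP equilibria.
\end{IEEEproof}

\begin{remark}
The constant $e^{30M}$ makes Theorem \ref{thLog} a statement about
complexity only. For realistic SNRs, the bound of Theorem \ref{thMain}
is smaller.
\end{remark}

\subsection{Comparison with K-Connectivity}
In the K-connectivity network, CU $i$ gives a fraction $\alpha_{i,w}$
of its budget to each AP $w$, where $\sum_w\alpha_{i,w}\le1$. Let $T^K$
be the sum capacity of this network. The difference $T^K-T^*$ is
unbounded in general, since a single CU could fill all $W$ bands. It is
small when each CU occupies at most the bandwidth of one AP.

\begin{theorem}\label{thK}
Assume A-1)--A-4), and let $n\ge1$. Suppose that some optimal
K-connectivity policy satisfies
$\sum_w\beta_w\Pr(z_{i,w}>0)\le\beta_-/n$ for every $i$. Then the JEP
found by R-JASPA satisfies
\[
T\ge T^K-3\log2-\Lambda,\qquad
\Lambda=\log\Big(1+\frac{\log W}{1+\log n}\Big).
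\]
For all positive integers $n$ and $W$, some network satisfying the
hypothesis has $T^K-T^*\ge\Lambda-1.15$.
\end{theorem}
\begin{IEEEproof}
Applying \eqref{eqUpper} at each AP gives
\[
T^K\le\frac1e+\sum_{i,w}\beta_wF(\alpha_{i,w}\gamma_{i,w},s_{i,w}),
\]
where $\sum_is_{i,w}\le1$ and
$\nu_i\triangleq\sum_w\beta_ws_{i,w}\le\beta_-/n$. Put
$s_{i,w}'=\nu_i/\beta_w\le1/n$ and $x_{i,w}=\beta_ws_{i,w}/\nu_i$,
associating $i$ arbitrarily if $\nu_i=0$. Then
$x_{i,w}s_{i,w}'=s_{i,w}$, so \eqref{eqV2} gives
$U\ge\sum_{i,w}\beta_wx_{i,w}F(\gamma_{i,w},s_{i,w}')$. The terms of CU
$i$ in the two sums differ by
\[
\nu_i\sum_wx_{i,w}\Big[\log\frac{\alpha_{i,w}}{x_{i,w}}
+\log\Big(1+\frac{\log(1/x_{i,w})}{\ell(s_{i,w}')}\Big)\Big].
\]
By Jensen's inequality this is at most $\nu_i\Lambda$, because the
entropy of $x_{i,\cdot}$ is at most $\log W$. Since $\sum_i\nu_i\le1$,
we get $T^K\le U+1/e+\Lambda$. Now use \eqref{eqStart}.

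For the second claim, take equal bands and $N=nW$ CUs, with all SNRs
equal to some $\gamma\ge e^2$. By concavity and symmetry, the even
split is optimal both for $T^K$ and for $U$. Each CU then occupies at
most $1/N$ of each band, so the hypothesis holds. By \eqref{eqV2} and
Lemma \ref{lemApprox},
\begin{align*}
T^K&\ge\log\big(\gamma n\,\ell(1/N)\big)-0.78,\\
T^*&\le\log\big(\gamma n\,\ell(1/n)\big)+1/e .
\end{align*}
Subtracting gives the claim.
\end{IEEEproof}

\section{Hardness Results}\label{secLimits}
We finally show that some constant gap is unavoidable, and that the
fading assumption cannot simply be dropped.

\begin{proposition}
(a) There is a $c>0$ such that, under A-1)--A-4), it is NP-hard to find
$\ba$ with $\bar P(\ba)\ge T^*-c$.\\
(b) For finitely many channels with arbitrary gains, the same task is
NP-hard for every constant $c$, even if $W=2$.
\end{proposition}
\begin{IEEEproof}
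(a) Consider three-dimensional matching with $3n$ elements, each in a
bounded number of triples. For some $\epsilon>0$, it is NP-hard to
distinguish instances with a perfect matching from those in which every
matching has fewer than $(1-\epsilon)n$ triples \cite{petrank}.

Create one AP per triple, with equal bands; we may assume
$n\le W=O(n)$. Each element becomes a weak CU, with SNR $1$ to its
triples and $0$ elsewhere. Add $W-n$ strong CUs with SNR $G$ to all
APs. Let $c_k$ be the capacity of $k$ weak CUs, and $C_G$ that of one
strong CU. By \eqref{eqMarg}, $c_3>c_2$. A perfect matching gives
$WT^*\ge(W-n)C_G+nc_3$.

A lone strong CU has level at least $G$. By \eqref{eqDual}, each CU of
SNR $\gamma$ that joins it adds at most $\gamma/\mu+\log(1+\mu/G)$, for
any $\mu>0$. So a strong CU adds at most $2$, and a weak CU at most
$2/\sqrt G$.

Suppose that in $\ba$ the strong CUs occupy $W-n-d$ APs, and fewer than
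$(1-\epsilon)n$ APs have three weak CUs. Then
\begin{align*}
W\bar P(\ba)\le{}&(W-n-d)C_G+2d+6n/\sqrt G\\
&+(n+d)c_3-\epsilon n(c_3-c_2).
\end{align*}
For a large constant $G$, this is below the value of a perfect matching
by at least $\epsilon n(c_3-c_2)/2$. So for small $c$, an association
within $c$ of $T^*$ distinguishes the two cases.

(b) Given a graph with $N$ vertices and $m$ edges, give each of two APs
one channel per edge, with unit noise. Each vertex is a CU with unit
budget. It has gain $G=2^{N^4}$ on the channels of its edges, and gain
$0$ elsewhere. An association that cuts $k$ edges can use exactly $m+k$
channels. Its unnormalized sum capacity is $(m+k)\log G+O(m\log N)$.
For large $N$, an error of $c$ per channel therefore forces a maximum
cut.
\end{IEEEproof}

\section{Conclusion}\label{secEnd}
Under independent Rayleigh fading with many channels, an exact
equilibrium of the joint AP selection and power allocation game can be
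reached within $3$ bit/s/Hz of the optimum, for arbitrary path losses.
Rounding a fractional association provides the throughput. The
reclaiming of vacated channels bounds the number of selfish handoffs.

We do not claim that the constant $3$ is the best possible. It also
remains open whether the first stage can be made fully distributed,
whether simultaneous handoffs admit similar bounds, and what can be
guaranteed when the APs have few channels.

\end{document}
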